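# Expected Degrees and the Convergence Time of the Gibbs Sampler for Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gibbs sampler of Snijders and Nowicki (1997) is analyzed, with uniform priors and all parameters unknown, for graphs on $n$ vertices generated by a two-blockmodel. Its speed depends on whether the blocks have the same expected degree. If they do not, and the average degree $d$ grows faster than $\log n$, the sampler passes from a random coloring to the true partition in order $\log n/\log d$ iterations. If they do, and the edge probabilities are fixed, it takes $\log^* n+O_P(1)$ iterations, where $\log^*$ is the iterated logarithm. With equal expected degrees and any $d\ge1$, at least order $n/(d\log n)$ iterations are needed from a random coloring. This lower bound holds for any fixed number of blocks.

For two blocks and fixed edge probabilities, unequal expected degrees imply convergence in polynomial time from every coloring. With equal expected degrees and a condition on the edge variances, some colorings require exponential time.

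**Keywords:** Colored graph; Cutoff; Gibbs sampling; Latent class model; Mixing time.

## 1. Introduction

A stochastic blockmodel gives each vertex of a graph an unobserved color and lets the probability of an edge depend on the colors at its ends. The likelihood is a sum over all colorings. To avoid this sum, Snijders and Nowicki (1997) proposed a Gibbs sampler that alternately draws the parameters and the colors. Extended by Nowicki and Snijders (2001), it became the prototype of Bayesian algorithms for a posteriori blockmodeling. The method is practical only if it converges in a moderate number of iterations. The evidence offered for this was the agreement between runs from different starting points.

The statistical side of the problem is now well understood. Bickel, Choi, Chang, and Zhang (2013) treat maximum likelihood, van der Pas and van der Vaart (2018) treat the posterior mode, and Abbe (2018) surveys recovery thresholds.

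Much less is known about the sampler. Zhuo and Gao (2021) proved rapid mixing of a Metropolis algorithm for assortative models, with restricted block sizes and a start already correlated with the truth. Zhang and Zhou (2020) analyzed a batch Gibbs sampler, also from a good start. Liu, Mohanty, Raghavendra, Rajaraman, and Wu (2024) obtained partial recovery by single-vertex updates without such a start, but with the interaction held fixed. Keeping it fixed matters. Sarkar, Wang, and Mukherjee (2021) showed, for two symmetric blocks, that a randomly started mean field algorithm ends at an uninformative point when it must also estimate the parameters. On the negative side, Bhamidi et al. (2026) proved slow mixing for a chain based on modularity. Their obstacle is the merging of blocks, and it requires at least three of them.

In this paper we study the original sampler, with the parameters redrawn at every iteration and the vertices visited in their given order. The dividing line turns out to be a condition that Snijders and Nowicki introduced for another purpose. They showed that two blocks can be read off from the degrees when their expected degrees differ (their condition (10); see also Channarond, Daudin, and Robin 2012). We show that this condition also governs the sampler.

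Section 3 treats random starts. For fixed edge probabilities it determines the convergence time, up to a term bounded in probability, for every nondegenerate two-blockmodel. For sparse graphs it shows that the two sides of the dividing line can differ by a factor of almost $n$. Section 4 treats the worst start, for fixed edge probabilities. To our knowledge, these are the first convergence rates for this sampler that do not presuppose an informative start. All proofs are in the Appendix.

## 2. Some Notation for Blockmodels and the Sampler

The graph $\mathbf y$ has $K$ true blocks. The true colors $z_1,\dots,z_n$ are i.i.d. with fixed probabilities $\theta^*_k>0$. Given $\mathbf z$, the edges are independent, with probabilities $\eta^*_{z_iz_j}$, where $\eta^*=\rho\,\Omega$. The symmetric matrix $\Omega$ is fixed, with entries in $(0,1)$ that are not all equal. The factor $\rho\in(0,1]$ may depend on $n$. The case $\rho=1$, that of Snijders and Nowicki, is called *dense*.

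Put $p=\sum_{k,l}\theta^*_k\theta^*_l\eta^*_{kl}$, $q=1-p$, and $d=np$. The model has *equal degrees* if

$$\sum_l\theta^*_l\eta^*_{kl}=p\quad\text{for every }k, \tag{1}$$

and *unequal degrees* otherwise.

The fitted model has $m$ colors and parameter $\phi=(\theta,\eta)$, with the uniform prior. For a coloring $\mathbf x$, let $n_k$ be the number of vertices of color $k$. Let $n_{kl}$ and $e_{kl}$ be the numbers of vertex pairs and of edges with colors $k$ and $l$, and put $\hat\eta_{kl}=e_{kl}/n_{kl}$. The posterior distribution $\pi$ of $(\mathbf x,\phi)$ is proportional to

$$P(\mathbf y,\mathbf x;\phi)=\prod_k\theta_k^{n_k}\prod_{k\le l}\eta_{kl}^{e_{kl}}(1-\eta_{kl})^{n_{kl}-e_{kl}}. \tag{2}$$

Iteration $t$ of the sampler has two steps.

1. Draw $\phi^{(t)}$ from its posterior given $\mathbf X^{(t-1)}$, a product of Dirichlet and Beta distributions.
2. For $i=1,\dots,n$ in turn, redraw the color of $i$ given $\phi^{(t)}$ and the current colors of the other vertices. The result is $\mathbf X^{(t)}$.

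We omit the relabeling used for identifiability and follow the *partition* defined by the coloring. Let $\tau$ be the first $t$ at which $\mathbf X^{(t)}$ defines the true partition.

Except in Theorem 3, $K=m=2$ and the colors are coded 0 and 1. If $d/\log n\to\infty$, the true partition then has posterior probability $1-o_P(1)$, and an iteration leaves it with probability $O(1/n)$ (Lemma 1). Thus $\tau$ is also the time of convergence to the posterior.

## 3. Convergence from a Random Coloring

In this section the initial colors are independent and uniform, and independent of the graph. Probabilities refer to the graph and the sampler together.

**Theorem 1.** *Let $K=m=2$, let the degrees be unequal, and let $d/\log n\to\infty$. There are constants $c,C>0$ such that, with probability tending to 1,*

$$c\,\frac{\log n}{\log d}\le\tau\le C\,\frac{\log n}{\log d}.$$

*If $d/(\sqrt n\log n)\to\infty$, in particular in the dense case, then $P(\tau=1)\to1$.*

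Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to obtain a value of at most 1.

**Theorem 2.** *Let $K=m=2$, and let the model be dense with equal degrees. Then $\tau-\log^*n$ is bounded in probability.*

**Remarks.**

1. The sampler therefore has a cutoff. For large fixed $s$ and $n\to\infty$, the expected total variation distance between the law of the partition and its posterior is close to 1 at time $\log^*n-s$ and close to 0 at time $\log^*n+s$.
2. The mechanism is, informally, as follows. If the coloring has correlation $u/\sqrt n$ with the truth, Step 1 estimates an interaction of order $u^2/n$. In Step 2 each vertex reacts to those before it, so that $u$ is multiplied by about $\exp(cu^2)$. Repetition builds a tower of exponentials. The process is set off by random fluctuations, which a deterministic mean field iteration lacks.

In sparse graphs, waiting for these fluctuations takes a long time.

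**Theorem 3.** *Let $K\ge2$ and $m\ge2$ be fixed, let the degrees be equal, and let $d\ge1$. There are constants $c,C>0$ such that, with probability tending to 1, for all $t\le cn/(d\log n)$ and all $k,l$,*

$$\Big|\#\{i:X^{(t)}_i=k,\ z_i=l\}-\theta^*_l\,\#\{i:X^{(t)}_i=k\}\Big|\le C\sqrt{n\log n}.$$

**Remarks.**

1. Until this time the coloring is asymptotically uncorrelated with the blocks, however easy they may be to find by other methods.
2. The proof allows Step 2 to be any update of the colors that preserves their conditional posterior. Even an exact draw of the whole coloring would not help.

## 4. Convergence from an Arbitrary Coloring

The initial coloring may now depend on the graph.

**Theorem 4.** *Let $K=m=2$, and let the model be dense with unequal degrees. There are constants $c,C>0$ such that, with probability tending to 1, the graph has the following property. For every initial coloring and every $t$, the total variation distance between the law of the partition at time $t$ and its posterior is at most $\exp(Cn^2-ct/n^2)$.*

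Thus $O(n^4)$ iterations always suffice. The assumption on the degrees cannot be dropped.

**Theorem 5.** *Let $K=m=2$, let the model be dense with equal degrees, and assume that*

$$\sum_l\theta^*_l\,\eta^*_{kl}(1-\eta^*_{kl})>\tfrac12\,pq\qquad\text{for }k=0,1. \tag{3}$$

*There is a $c>0$ such that, with probability tending to 1, the graph has an initial coloring from which $\tau\le e^{cn}$ has probability at most $e^{-cn}$.*

**Remarks.**

1. Condition (3) says that the variance of a degree, given $\mathbf z$, is asymptotically more than half of its value in a Bernoulli graph of the same density.
2. The bad coloring is not a partly correct one, since those lead quickly to the truth (Lemma 1). It spends one color on a small set of vertices that is unusually dense or sparse by chance. The estimated interaction then has the wrong sign and suppresses correlation with the blocks.

Related barriers are known for independent sets (Coja-Oghlan and Efthymiou 2015) and for submatrices with a large average (Gamarnik, Jagannath, and Sen 2021). Here the barrier must also survive the re-estimation of all parameters, in the presence of a strong signal.

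## 5. Example: The Planted Partition Model

Let $\eta^*_{00}=\eta^*_{11}\ne\eta^*_{01}$. The degrees are equal exactly when the two blocks have equal probabilities. In that case (3) holds whenever $p\le1/3$. The theorems give the following numbers of iterations.

| | $\theta^*_0\ne\theta^*_1$ | $\theta^*_0=\theta^*_1$ |
|---|---|---|
| Dense, random start | $1$ | $\log^*n+O_P(1)$ |
| $d=\log^2n$, random start | order $\log n/\log\log n$ | at least $cn/\log^3n$ |
| Dense, $p\le1/3$, worst start | $O(n^4)$ | at least $e^{cn}$ |

## 6. Discussion

For dense two-blockmodels, the confidence placed in the Gibbs sampler is asymptotically justified, and no preliminary search for a starting point is needed. Its speed, however, comes mainly from differences in degree. Without them it is slow on sparse graphs, and on dense graphs a start fitted to the data can be far worse than a random one.

Several questions are not settled here. We have no upper bound to match Theorem 3, and no upper bounds for more than two blocks. Theorems 4 and 5 are proved only in the dense case, and the exponent 4 is probably far from sharp. We do not know the worst-case behavior when the degrees are equal and (3) fails.

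## Appendix

### Preliminaries.

Positive constants $c,C$ may change from line to line, and $n$ is large. Norms without subscript are Euclidean or operator norms. The strictly lower and upper triangular parts of a matrix $G$ are $G_<$ and $G_>$, and $\mathbf a_{[l]}$ denotes the first $l$ coordinates of $\mathbf a$. Put $\ell(s,t)=s\log t+(1-s)\log(1-t)$ and $D(s,t)=\ell(s,s)-\ell(s,t)$.

Besides classical inequalities and the martingale central limit theorem, we use three results.

- A convex $a$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $as$ with probability at most $4e^{-s^2/16}$ (Talagrand 1996).
- For independent centered $\xi_i\in[-1,1]$, the form $\xi^\top G\xi$ deviates from its mean by more than $C(s\|G\|_F+s^2\|G\|)$ with probability at most $2e^{-s^2}$ (the Hanson-Wright inequality; Rudelson and Vershynin 2013).
- An $n\times n$ matrix with independent centered entries in $[-1,1]$, whose variances have row and column sums at most $a^2$, has norm at most $C(a+\sqrt{\log n})$ with probability tending to 1 (Bandeira and van Handel 2016).

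Evaluation of the Beta and Dirichlet integrals gives

$$n^{-C}\sup_\phi P(\mathbf y,\mathbf x;\phi)\le\int P(\mathbf y,\mathbf x;\phi)\,d\phi\le\sup_\phi P(\mathbf y,\mathbf x;\phi). \tag{4}$$

Step 1 and the $n$ vertex updates are conditional expectations. They are therefore orthogonal projections $\Pi_0,\Pi_1,\dots,\Pi_n$ in $L^2(\pi)$. Each preserves $\pi$, so a law bounded by a multiple of $\pi$ stays bounded by that multiple.

The rest of this subsection assumes $K=m=2$ and $d/\log n\to\infty$, and $\theta$ means $\theta_1$. With $\zeta_i=(z_i-\theta^*_1)/\sqrt{\theta^*_0\theta^*_1}$ we have

$$\eta^*_{z_iz_j}=p+\rho\Delta(\zeta_i+\zeta_j)+\rho\lambda\zeta_i\zeta_j$$

for constants $(\Delta,\lambda)\ne(0,0)$. Equal degrees means $\Delta=0$. Let $\bar y$ be the observed density, and put $B_{ij}=y_{ij}-\bar y$ and $W_{ij}=y_{ij}-\eta^*_{z_iz_j}$, with zero diagonals. With probability tending to 1,

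$$\|W_<\|\le C\sqrt d,\qquad \|W\mathbf 1\|_\infty+\|W\zeta\|_\infty=o(d), \tag{5}$$

and all partial sums of $\zeta_i$ and of $\zeta_i^2-1$ are $O(\sqrt n\log n)$. We assume this. Then $(B\mathbf 1)_i=n\rho(\Delta\zeta_i+o(1))$.

For a coloring with mean $\bar x$, put $v=\bar x(1-\bar x)$, $\tilde{\mathbf x}=\mathbf x-\bar x\mathbf 1$, and

$$T=\zeta^\top\tilde{\mathbf x},\qquad U=\tilde{\mathbf x}^\top B\mathbf 1=\mathbf x^\top B\mathbf 1,\qquad Q=\tilde{\mathbf x}^\top B\tilde{\mathbf x}.$$

Then $(B\tilde{\mathbf x})_i=\rho T(\Delta+\lambda\zeta_i)+(W\tilde{\mathbf x})_i+O(\rho|\tilde x_i|)$, so that

$$U=n\rho T(\Delta+o(1))+\mathbf 1^\top W\tilde{\mathbf x}+O(\rho nv),\qquad Q=\rho\lambda T^2+\tilde{\mathbf x}^\top W\tilde{\mathbf x}+O(\rho nv). \tag{6}$$

The indicator of color $k$ is $(n_k/n)\{\mathbf 1+(k-\bar x)\tilde{\mathbf x}/v\}$. Hence

$$(\hat\eta_{kl}-\bar y)\Big(1-\frac{I(k=l)}{n_k}\Big)=\frac{(k+l-2\bar x)U}{n^2v}+\frac{(k-\bar x)(l-\bar x)Q}{n^2v^2}. \tag{7}$$

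Consider an iteration from $\mathbf x$ to $\mathbf x'$; statistics without an argument refer to $\mathbf x$. Put

$$\omega_{kl}=\operatorname{logit}\eta_{kl}-\operatorname{logit}\bar y,\qquad \alpha=\sum_l\frac{n_l}{n}(\omega_{1l}-\omega_{0l}),\qquad\gamma=\omega_{11}-2\omega_{01}+\omega_{00}.$$

If $\mathbf w$ is the current coloring, the log odds of color 1 at vertex $i$ are

$$h_i=\operatorname{logit}\theta+\alpha(B\mathbf 1)_i+\gamma\,(B(\mathbf w-\bar x\mathbf 1))_i-\sum_{j\ne i}\{D(\bar y,\eta_{1w_j})-D(\bar y,\eta_{0w_j})\}. \tag{8}$$

Let $\sigma$ be the logistic function, $\xi=\mathbf x'-\bar x\mathbf 1$, and $r_i=\sigma(h_i)-\bar x$, with $h_i$ evaluated when $i$ is visited. The $\xi_i-r_i$ are martingale differences.

Call $\mathbf x$ *balanced* if $1/4\le\bar x\le3/4$. For balanced $\mathbf x$, the standardized error of Step 1,

$$\nu=\max\{\sqrt n\,|\theta-\bar x|,\ n\rho^{-1/2}\max_{k,l}|\eta_{kl}-\hat\eta_{kl}|\},$$

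satisfies $E\nu^2\le C$.

**Lemma 1.** *Fix $\varepsilon>0$; constants may depend on it.*

*(a) From any $\mathbf x$ with $|T|\ge\varepsilon n$, the true partition is reached within $C\log n/\log d$ iterations with probability $1-o(1)$. An iteration leaves it with probability $O(1/n)$.*

*(b) If such an $\mathbf x$ does not define the true partition, there is a vertex whose recoloring multiplies (2) by at least $e^{cd}$, for a set of $\phi$ with $\pi(\cdot\mid\mathbf x)$-probability at least $1/2$.*

*(c) The true partition has posterior probability $1-o(1)$.*

*Proof.* Put $\Lambda=\sum_{k\le l}n_{kl}D(\hat\eta_{kl},\bar y)$. Up to $O(n)$ and a term not depending on $\mathbf x$, this is $\log\sup_\phi P(\mathbf y,\mathbf x;\phi)$. By (5)-(7) and $|T|\le Cnv$,

$$\Lambda\le\frac C\rho\Big(\frac{U^2}{n^2v}+\frac{Q^2}{n^2v^2}\Big)\le C(d|T|+n). \tag{9}$$

By symmetry let $T\ge\varepsilon n$. Let $A_{kj}$ be the fraction of the vertices of color $k$ that lie in block $j$. Since $T$ is a constant multiple of $nv(A_{11}-A_{01})$, both $v$ and $\det A=A_{11}-A_{01}$ are bounded below. Hence the rows of $\bar\eta=A\eta^*A^\top$ differ by at least $c\rho$. Define

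$$g_j=\sum_ln_l\{\ell(s_{jl},\bar\eta_{1l})-\ell(s_{jl},\bar\eta_{0l})\},\qquad (s_{jl})=\eta^*A^\top.$$

As $\ell$ is affine in its first argument, $\sum_jA_{1j}g_j=\sum_ln_lD(\bar\eta_{1l},\bar\eta_{0l})\ge cd$. Likewise $\sum_jA_{0j}g_j\le-cd$. Subtraction shows that $g_1>g_0$, and therefore $g_1\ge cd$ and $g_0\le-cd$.

With probability $1-O(1/n)$, we have $\theta=\bar x+o(1)$ and $\eta=\hat\eta+o(\rho)=\bar\eta+o(\rho)$, and no update goes against log odds exceeding $2\log n$. Then

$$h_i=g_{z_i}+o(d)+O\big(\rho\|\mathbf w-\mathbf x\|_1+|(W(\mathbf w-\mathbf z))_i|\big).$$

Call $i$ exceptional if the last term exceeds a small multiple of $d$. For $\mathbf w=\mathbf x$ there are at most $C\|\mathbf x-\mathbf z\|_1/d$ exceptional vertices, by (5). This proves (b).

During Step 2, $(W(\mathbf w-\mathbf z))_i$ is coordinate $i$ of $W_<(\mathbf x'-\mathbf z)+W_>(\mathbf x-\mathbf z)$. So the number of exceptional vertices is at most

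$$C(\|\mathbf x-\mathbf z\|_1+\|\mathbf x'-\mathbf z\|_1)/d=o(n).$$

For a small $\delta>0$, as long as fewer than $3\delta n$ colors have changed, every other vertex receives its true color. Each change of this kind raises the logarithm of (2) by at least $cd$.

If $\|\mathbf x-\mathbf z\|_1\ge\delta n$, at least $\delta n/2$ such changes occur, while all losses together are at most $2n\log n$. Thus $\Lambda$ increases by $cnd$. By (9), $|T|/n$ stays bounded below while $\Lambda$ increases, so the argument can be repeated with fixed constants. Since $\Lambda\le Cnd$, this case occurs a bounded number of times.

If $\|\mathbf x-\mathbf z\|_1<\delta n$, only exceptional vertices are wrong in $\mathbf x'$, so $\|\mathbf x'-\mathbf z\|_1\le C\|\mathbf x-\mathbf z\|_1/d$. This proves (a).

Finally, $\Lambda(\mathbf z)\ge cnd$. By (4) and (9), $\pi(|T|\ge\varepsilon n)\to1$ for small $\varepsilon$. Applying (a) to the stationary chain gives (c). ■

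### Proof of Theorem 1.

Put $a=|U|/(nd)$. For a small constant $\delta$, suppose that $\mathbf x$ is balanced and

$$n^{-1/2}d^{-1/4}\le a\le\delta,\qquad |Q|\le\delta|U|. \tag{10}$$

For the initial coloring, $a\sqrt n$ converges in law to the absolute value of a nondegenerate normal variable, and $Q=O_P(\sqrt{nd})$. So (10) holds initially with probability tending to 1.

Put $s=(a\sqrt{nd})^{1/4}$ and $\psi=\min(1,da)$. Outside an event of probability $C/s^2$, we have $\nu\le s$, and the sums $\sum_if_i(\xi_i-r_i)$ are $O(s\sqrt n)=o(n\psi)$ for the four predictable vectors $\mathbf f=\mathbf 1,\ \zeta,\ B\mathbf 1/d,\ W_<\xi/\sqrt d$.

By (7), $|\omega_{kl}|\le Ca$, $|\alpha|\ge ca$, and $|\gamma|\le C\delta a$. All degrees are $O(d)$, so (8) gives

$$h_i-\operatorname{logit}\bar x=\alpha n\rho\Delta\zeta_i+O(\delta da)$$

throughout the iteration. Thus the $\zeta_ir_i$ have a common sign and are of exact order $\psi$. If $d/(\sqrt n\log n)\to\infty$, then $\min_i|h_i|/\log n\to\infty$ in probability in the first iteration, and $P(\tau=1)\to1$.

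In general we obtain

$$|T(\mathbf x')|\asymp n\psi,\qquad|U(\mathbf x')|\asymp nd\psi,\qquad|\bar x'-\bar x|\le C\psi.$$

Moreover,

$$\xi^\top W\xi=2(\xi-\mathbf r)^\top W_<\xi+2\mathbf r^\top W_<\xi=O(n\sqrt d\,\psi),$$

and the same bound holds with $\tilde{\mathbf x}'$ for $\xi$. By (6), $|Q(\mathbf x')|\le C(\psi+o(1))|U(\mathbf x')|$.

Hence, while $da$ is below a sufficiently small constant, (10) is preserved, $a$ is multiplied by a factor of exact order $d$, and the true partition is not reached. The changes of $\bar x$ are dominated by a geometric series, so the coloring stays balanced. The failure probabilities sum to $o(1)$ for the same reason. Once $da$ exceeds that constant, $|T(\mathbf x')|\ge\varepsilon n$ and Lemma 1(a) applies. Both bounds on $\tau$ follow. ■

### Proof of Theorem 2.

Here $\rho=1$, $\Delta=0$, and $\lambda\ne0$. Discarding graphs of arbitrarily small total probability, we may assume $|\sum\zeta_i|\le C_1\sqrt n$ and $|\bar y-p|\le C_1/n$. Constants may depend on $C_1$. Thus $B_{ij}=\lambda\zeta_i\zeta_j+W_{ij}+O(1/n)$ for $i\ne j$. By Talagrand's inequality, applied to $\|(W\mathbf 1)_{[l]}\|$, and the law of large numbers, we may also assume

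$$\|(B\mathbf 1)_{[l]}\|\le C\sqrt{nl}\quad(l\ge\sqrt n),\qquad\sum_{j<i}B_{ij}W_{ij}=\tfrac12n^2(pq-\lambda^2+o(1)). \tag{11}$$

Here $pq-\lambda^2>0$ is the mean edge variance. Fix any sequence of such graphs; probabilities now refer to the sampler.

Put $T_l=\sum_{i\le l}\zeta_i\tilde x_i$, $u=|T|/\sqrt n$, and $u^*=\max_l|T_l|/\sqrt n$. For a large constant $C_2$, let $R$ be the smallest number $\ge1$ with

$$|U|\le Rn,\qquad|\tilde{\mathbf x}^\top W\tilde{\mathbf x}|\le Rn,\qquad\|(W\tilde{\mathbf x})_{[l]}\|\le C_2\sqrt{nl}+R\sqrt n\quad\text{for all }l.$$

Always $R\le C\sqrt n$.

For an iteration from a balanced coloring, put

$$N_l=\sum_{i\le l}\zeta_i\xi_i,\qquad S_i=N_{i-1}+T-T_{i-1},\qquad M=\frac{|U|+|Q|}{n}+\nu+1.$$

Thus $S_i=\zeta^\top(\mathbf w-\bar x\mathbf 1)$ when $i$ is visited. If $M/n$ and $\nu/\sqrt n$ are small, (7) and (8) give $n|\omega_{kl}|\le CM$ and

$$n\gamma=\frac{Q}{nv^2pq}+O\Big(\nu+\frac{M^2}n\Big),\qquad h_i=\operatorname{logit}\bar x+\lambda\gamma\zeta_iS_i+e_i, \tag{12}$$

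$$\|\mathbf e_{[l]}\|\le CMn^{-1/2}\big(\sqrt l+R+M\sqrt{l/n}\big)\qquad(l\ge\sqrt n). \tag{13}$$

For (13), write $(W(\mathbf w-\bar x\mathbf 1))_i=(W\tilde{\mathbf x})_i+(W_<(\mathbf x'-\mathbf x))_i$. The first $l$ coordinates of the last vector have norm at most $\|W_<\|\sqrt l$.

The first lemma controls the dependence between the new coloring and the noise $W$.

**Lemma 2.** *Condition on a balanced $\mathbf x$ and on $\phi$. Let $\mu$ be the law under which the $x_i'$ are i.i.d. Bernoulli$(\bar x)$. For every event $E$ and $s,t\ge1$,*

$$P(E,\ \|\mathbf r\|\le t)\le e^{Ct^2}\mu(E)^{1/2},\qquad P\{R(\mathbf x')>C(\|\mathbf r\|+s)\}\le Ce^{-s^2}.$$

*Proof.* The density $\mathcal L=dP/d\mu=\prod(1+r_i\xi_i/v)$ satisfies $E_\mu[\mathcal L^2/\prod(1+r_i^2/v)]=1$. The Cauchy-Schwarz inequality gives the first claim.

The inequalities of Hoeffding, Hanson-Wright, and Talagrand, applied to the three conditions defining $R$, give $\mu\{R(\mathbf x')>Cs\}\le Ce^{-s^2}$. Only $s\le\sqrt n$ matters here, and the term $C_2\sqrt{nl}$ pays for the union over $l$. Apply the first claim on each event $\{j-1\le\|\mathbf r\|<j\}$ and sum over $j$. ■

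Call a coloring *ripe* if it is balanced, $R\le u^{3/2}$, $u^*\le2u$, and $|T_l|\le|T|/4$ for $l\le n/2$.

**Lemma 3.** *Let $u_0$ be large and $\varepsilon_0$ small, and let $\mathbf x$ be ripe with $u_0\le u\le\varepsilon_0\sqrt n$. With probability at least $1-C/u^2$, either $|T(\mathbf x')|\ge\varepsilon_0n$, or $\mathbf x'$ satisfies the three inequalities defining ripeness, $u(\mathbf x')\ge e^u$, and $|\bar x'-\bar x|\le Cu(\mathbf x')/\sqrt n$.*

*Proof.* The constants $c,C$ will not depend on $u_0$ or $\varepsilon_0$. Assume $T>0$. With the stated probability, $\nu\le u$, all partial sums of $\zeta_i(\xi_i-r_i)$ and of $\xi_i-r_i$ are at most $T/8$ in absolute value, and $R(\mathbf x')\le C(\|\mathbf r\|+u)$. Then $M\le Cu^2$ and $\kappa=\lambda\gamma\asymp u^2/n$. By (13), for $l\ge\sqrt n$,

$$\|\mathbf e_{[l]}\|\le C\kappa T\sqrt l\,\big(1/u+\sqrt{u/l}+u/\sqrt n\big)\le\delta\kappa T\sqrt l,$$

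where $\delta$ is as small as we wish.

We first show by induction that $S_i\ge T/2$ for all $i$. Put $\psi=\min(1,\kappa T)$. If $S_i\ge T/2$, then $\zeta_ir_i\ge c\psi$ when $|e_i|\le\kappa T|\zeta_i|/4$, and $\zeta_ir_i\ge-C\min(1,|e_i|)$ in any case. Hence

$$\zeta_ir_i\ge\psi\{c-C|e_i|/(\kappa T)\}.$$

If this holds for $i\le l$, then $N_l\ge c\psi l-T/8$ when $l\ge\sqrt n$. For smaller $l$, $|N_l|\le C\sqrt n\le T/4$. Ripeness now gives $S_{l+1}\ge T/2$. For $l>n/2$ this uses the fact that $\psi n/T\ge\min(1/\varepsilon_0,cu_0^2)$ is large. The induction is complete. If $\kappa T\ge1$, it also gives $T(\mathbf x')\ge cn$.

Now let $\kappa T<1$, and put

$$V_l=\sum_{i\le l}\zeta_i\{\sigma(\operatorname{logit}\bar x+\kappa\zeta_iS_i)-\bar x\}.$$

The terms are positive and of exact order $\min(1,\kappa S_i)$, so $V_{n/2}\ge c\kappa Tn$. Both $N_l$ and $S_{l+1}$ differ from $V_l$ by at most $C\sqrt n\|\mathbf e\|+4T\le V_{n/2}/20$. Therefore

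$$V_{l+1}-V_l\ge c\min(1,\kappa V_l)\qquad(l\ge n/2).$$

If $\kappa V_{3n/4}\ge1$, then $V_n\ge cn$, and again $T(\mathbf x')\ge cn$. Otherwise $V_n\ge e^{cu^2}V_{n/2}$.

In the latter case $n|\bar x'-\bar x|\le\sum|r_i|+T\le CV_n$. It follows that $T_l(\mathbf x')=N_l+o(V_n)$ is within $V_n/10$ of $V_l$. This gives $u(\mathbf x')\ge e^{cu^2}$ and the two conditions on partial sums. Finally,

$$\|\mathbf r\|\le C(\kappa V_n\sqrt n+\|\mathbf e\|)\le Cu^2u(\mathbf x'),$$

so $R(\mathbf x')\le u(\mathbf x')^{3/2}$. ■

Growth cannot be much faster than this. Put $G=R+u^*+\sqrt n\,|\bar x-\frac12|$ and $N^*=\max_l|N_l|/\sqrt n$.

**Lemma 4.** *If $G(\mathbf x)\le g\le\log n$ and $g$ is large, then with probability at least $1-C/g^2$,*

$$M\le Cg^2,\qquad G(\mathbf x')+\|\mathbf h-(\operatorname{logit}\bar x)\mathbf 1\|\le Cg^2(N^*+g)\le\exp(g^3).$$

*Proof.* With this probability $\nu\le g$, the martingale partial sums in the preceding proof are at most $g\sqrt n$, and $R(\mathbf x')\le C(\|\mathbf r\|+g)$. Then $M$ and $\|\mathbf e\|$ are at most $Cg^2$. The bound on $\mathbf h$ follows from (12), and it also bounds $\|\mathbf r\|$. Since $\sqrt n|\bar x'-\bar x|\le\|\mathbf r\|+g$, the bound on $G(\mathbf x')$ follows. Further,

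$$|N_l|\le Cg^3\sqrt n+\frac{Cg^2}n\sum_{i<l}|N_i|,$$

and Gronwall's inequality gives $N^*\le e^{Cg^2}$. ■

*The lower bound.* Initially $G=O_P(1)$. Take $g_0$ large and $g_{t+1}=\exp(g_t^3)$. Since $4g_{t+1}^3\le\exp(4g_t^3)$, we have $g_t\le\log n$ for $t\le\log^*n-C(g_0)$. By Lemma 4, $G(\mathbf X^{(t)})\le g_t$ for all these $t$, with probability close to 1. The true partition has $u\asymp\sqrt n$, so it has not been reached.

*The first iterations.* It remains to reach a ripe coloring in bounded time. Let $t$ be fixed, with $\mathbf x=\mathbf X^{(t-1)}$ and $\mathbf x'=\mathbf X^{(t)}$. Put $u_t=u(\mathbf x')$ and $b_t=n\lambda\gamma/4$.

By Lemma 4, $G$, $M$, and $\|\mathbf h-(\operatorname{logit}\bar x)\mathbf 1\|$ are $O_P(1)$, and $v\to1/4$ in probability. By Lemma 2, bounds in probability under $\mu$ also hold for the sampler. Expansion of $\sigma$ in (8) gives

$$\mathbf r=v(\mathbf a+\gamma B_<\xi)+\mathbf r^\circ,\qquad\|\mathbf r^\circ\|_1=O_P(1). \tag{14}$$

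Here $\mathbf a=(\operatorname{logit}\theta-\operatorname{logit}\bar x)\mathbf 1+\alpha B\mathbf 1+\gamma B_>\tilde{\mathbf x}$ is known before Step 2, and $\|\mathbf a\|\le CM(1+u^*)$.

Put $\mathbf s=W_<\xi$. Under $\mu$, by Hoeffding's and Chebyshev's inequalities,

$$\|\mathbf s\|_\infty+|\mathbf a^\top\mathbf s|=O_P(\sqrt{n\log n}),\qquad\max_l\Big|\sum_{i\le l}\zeta_is_i\Big|+|\mathbf 1^\top W\xi|=O_P(n\sqrt{\log n}),$$

$$(B_<\xi)^\top\mathbf s=v\sum_{j<i}B_{ij}W_{ij}+O_P(n^{3/2}).$$

Together with (11) and (14), these estimates yield

$$\tilde{\mathbf x}'^\top W\tilde{\mathbf x}'=2(\xi-\mathbf r)^\top\mathbf s+v^2\gamma n^2(pq-\lambda^2)+o_P(n).$$

The first term on the right is a martingale sum with second moment at most $Cn^2$. Substitution in (6) and (7) gives

$$b_{t+1}=\beta b_t+\frac{4\lambda^2}{pq}u_t^2+\chi_t+\nu'_{t+1}+o_P(1),\qquad\beta=1-\frac{\lambda^2}{pq}\in(0,1). \tag{15}$$

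The term $\chi_t$ collects the martingale sum and the remainder in (6), and has bounded conditional second moment. The term $\nu'_{t+1}$ comes from the next Step 1. Given the past, it has bounded second moment and a nondegenerate normal limit. Formula (15) also holds for $t=0$, with $b_0=0$.

The same estimates give, uniformly in $l$,

$$N_l=F_l+\frac{b_t}n\sum_{i\le l}\zeta_i^2N_{i-1}+o_P(\sqrt n),\qquad F_l=\sum_{i\le l}\zeta_i(\xi_i-r_i+va_i).$$

With $J_l=\prod_{i\le l}(1+b_t\zeta_i^2/n)=e^{b_tl/n}(1+o_P(1))$, the solution is

$$N_l=J_l\sum_{i\le l}\frac{F_i-F_{i-1}}{J_i}+o_P(\sqrt n).$$

Also $T_l(\mathbf x')=N_l+o_P(\sqrt n)$.

Suppose $b_t\ge1$. Given the history before Step 2, the martingale part of $n^{-1/2}\sum_{i\le n}(F_i-F_{i-1})/J_i$ is asymptotically normal, with variance $(1-e^{-2b_t})/(8b_t)$. The other part is already determined. Consequently the conditional probability of $u_t<e^{b_t/2}$ is at most $C\sqrt{b_t}\,e^{-b_t/2}+o_P(1)$.

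On the event of Lemma 4, $\max_l|F_l|\le Cg^3\sqrt n$. Since $J_l$ increases, summation by parts gives

$$\big|T_l(\mathbf x')-(J_l/J_n)T(\mathbf x')\big|\le Cg^3\sqrt n\quad\text{for all }l, \tag{16}$$

and $N^*\le u_t+Cg^3$.

Combine these facts with (15) and Lemma 4. If $b_t$ and $g\ge G(\mathbf x)$ are large, then, outside an event of conditional probability $C/b_t^2+C/g^2+o_P(1)$, we have (16) and

$$u_t\ge e^{b_t/2},\qquad b_{t+1}\ge2u_t,\qquad G(\mathbf x')\le g^6u_t. \tag{17}$$

*The upper bound.* Fix $\varepsilon>0$ and a large $H$. By (15), $b_t\ge Y_t+o_P(1)$, where $Y_0=0$ and $Y_t=\beta Y_{t-1}+\chi_{t-1}+\nu'_t$. The second moment of $Y_t-\nu'_t$ is bounded uniformly in $t$. So, with probability at least $1-\varepsilon$, half of the times $t\le t_1$ have $Y_t-\nu_t'\ge-C/\sqrt\varepsilon$. At each such time, $Y_t\ge H+1$ has conditional probability at least $c(\varepsilon,H)-o_P(1)$. For a large fixed $t_1$, the first $t_0$ with $b_{t_0}\ge H$ is therefore at most $t_1$, with probability at least $1-2\varepsilon$.

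Choose a large $g$ that bounds $G$ up to time $t_1$ with probability $1-\varepsilon$. Redefine $g_{t_0-1}=g$ and $g_t=g_{t-1}^6u_t$, and apply (17) repeatedly from time $t_0$. Over any fixed number of iterations, the failure probabilities total at most $C/H^2+C/g^2+o(1)$. Otherwise $G(\mathbf X^{(t)})\le g_t$ and $u_{t+1}\ge e^{u_t}\ge u_t^{12}$.

The ratio $f_t=\log g_t/\log u_t$ then satisfies $f_{t+1}\le1+f_t/2$, and falls below 3 in a bounded number of iterations. One iteration later, $g_{t-1}\le(\log u_t)^3$. By (16) and (17), the coloring is then ripe, with $u_t\ge u_0$ and $\bar x=\frac12+o_P(1)$.

Now apply Lemma 3 repeatedly. Within $\log^*n$ iterations, $|T|\ge\varepsilon_0n$. Before that time $\bar x$ moves by at most $C\varepsilon_0$ in total, so the colorings remain balanced. The failure probabilities total at most $C/H^2$. Lemma 1(a) completes the proof. ■

### Proof of Theorem 3.

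We show that the posterior has little weight near the uninformative parameter, and that this limits the parameter to diffusive speed. The second step adapts the weighted norm method of Davies (1987).

The case $t=0$ follows from Hoeffding's inequality. For $t\ge1$ we may assume that $p\log n$ is less than a small constant of our choice. Every term $e^{-c/p}$ below is then smaller than any prescribed power of $1/n$.

Let $g(\phi)$ range over the functions $\pm n(\eta_{kl}-p)$ and $\pm(\theta_k-1/m)$, and let $|\phi|$ be their maximum. For a small $\delta$ put $\mathcal R=\{|\phi|\le4\delta\}$. Let $N=(N_{kl})$ be the array of differences in the theorem. Let $P_0$ be the law of the Bernoulli graph with probability $p$. Let $\mathsf m$ be the multiple of $\pi$ that has density $P(\mathbf y,\mathbf x;\phi)/P_0(\mathbf y)$.

For fixed $\mathbf x$ and $\phi\in\mathcal R$,

$$E\Big[\frac{P(\mathbf y\mid\mathbf x;\eta)}{P_0(\mathbf y)}\,\Big|\,\mathbf z\Big]=\prod_{i<j}\Big(1+\frac{(\eta_{x_ix_j}-p)(\eta^*_{z_iz_j}-p)}{pq}\Big)\le\exp\{C\delta(1+\|N\|^2/n)\}.$$

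Indeed, by (1), the sum of the fractions over all $i,j$ is a quadratic form in $N$ with coefficients $O(\delta/n)$. Hoeffding's inequality gives $E\exp(c\|N\|^2/n)\le C$ for some $c>0$.

Take $\delta$ small, sum over $\mathbf x$ with weights $\prod\theta_k^{n_k}$, and apply Markov's inequality. With probability tending to 1,

$$\int_{\mathcal R}e^{c\|N\|^2/n}\,d\mathsf m\le n,\qquad\mathsf m\big(\mathcal R,\ \max_k|n_k/n-\theta_k|>\delta\big)\le e^{-cn}. \tag{18}$$

We may also assume that the graph has at most $n^2p$ edges.

Call $(\mathbf x,\phi)$ *regular* if $\|N\|^2\le C_1n\log n$, all $|n_k/n-\theta_k|\le\delta$, and all $n|\hat\eta_{kl}-\eta_{kl}|\le\delta$. Suppose that $|\phi|\le2\delta$ and only the last condition fails. Moving the offending $\eta_{kl}$ by $\delta/(2n)$ toward $\hat\eta_{kl}$ keeps $\phi$ in $\mathcal R$ and multiplies (2) by at least $e^{c/p}$. Together with (18), this bounds the $\mathsf m$-measure of the irregular states with $|\phi|\le2\delta$ by any prescribed power of $1/n$, if $C_1$ is large.

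By (4), $\mathsf m(\mathbf x)\ge n^{-C_0}m^{-n}$ for every $\mathbf x$. The law of the sampler is therefore at most $n^{C_0}\mathsf m$ at all times. So, with probability tending to 1, $(\mathbf X^{(t)},\phi^{(t)})$ is regular for every $t\le n$ with $|\phi^{(t)}|\le2\delta$. It remains to bound the time at which $|\phi|$ first exceeds $2\delta$.

A Beta$(a,b)$ variable $Z$ times an independent Gamma$(a+b)$ variable is Gamma$(a)$. By Jensen's inequality, $Ee^{sZ}\le(1-s/(a+b))^{-a}$ for $s<a+b$. It follows that, on the set $\mathcal B$ of colorings with all $n_k\ge n/(2m)$,

$$E\big[e^{s(g-E[g\mid\mathbf x])}\mid\mathbf x\big]\le e^{Cs^2p}\qquad(|s|\le c/p). \tag{19}$$

In particular, from a regular state with $|\phi|\le2\delta$, the next parameter lies in $\mathcal R$, except with probability $Ce^{-c/p}$. Also $|\phi^{(1)}|=O_P(\sqrt p)=o_P(1)$.

It thus suffices to consider, for each $g$ and $t$, the event that $|\phi^{(1)}|\le\delta$, the intermediate colorings lie in $\mathcal B$, $\phi^{(t)}\in\mathcal R$, and $g(\phi^{(t)})\ge2\delta$. Let $f_1,f_2$ be the indicators of the initial and final conditions, and put $\mathsf K=\Pi_1\cdots\Pi_n1_{\mathcal B}\Pi_0$. The probability of the event is at most $n^{C_0}\langle f_1,\mathsf K^{t-1}f_2\rangle_{\mathsf m}$.

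The color updates are contractions that commute with multiplication by $e^{sg}$. For each $\mathbf x\in\mathcal B$, the operator $e^{-sg}\Pi_0e^{sg}$ has rank one, and by (19) its norm is

$$\big(E[e^{-2sg}\mid\mathbf x]\,E[e^{2sg}\mid\mathbf x]\big)^{1/2}\le e^{Cs^2p}.$$

Hence

$$\langle f_1,\mathsf K^{t-1}f_2\rangle_{\mathsf m}\le\|e^{sg}f_1\|\,\|e^{-sg}f_2\|\,e^{Cs^2pt}\le n\exp(-s\delta+Cs^2pt).$$

Taking $s$ to be a small multiple of $1/(pt)$ bounds the probability by $n^{C_0+1}e^{-c/(pt)}$. The sum over $g$ and $t\le c'/(p\log n)$ tends to 0 for small $c'$. ■

### Proof of Theorem 4.

We construct moves of increasing weight, as in the path method of Yang, Wainwright, and Jordan (2016). The passage to a fixed scanning order uses projections, as in Chlebicka, Łatuszyński, and Miasojedow (2023).

Here $\rho=1$ and $\Delta\ne0$. By Hoeffding's inequality and a union bound, we may assume that every set $S$ of $k\ge1$ vertices satisfies, with $L=\log(en/k)$,

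$$|\mathbf 1_S^\top W\mathbf 1_S|\le Ck\sqrt{kL},\qquad|\mathbf 1_S^\top W\mathbf 1|\le Ck\sqrt{nL}. \tag{20}$$

Let $\mathbf x^i$ be $\mathbf x$ with vertex $i$ recolored.

**Lemma 5.** *For some $\varepsilon>0$, every $\mathbf x$ with $|T|\le\varepsilon n$ has a set $I(\mathbf x)$ of at least $cn$ vertices and a parameter set $E$ with $\pi(E\mid\mathbf x)\ge c$, such that for $i\in I(\mathbf x)$ and $\phi\in E$,*

$$|U(\mathbf x^i)|\ge|U|+cn,\qquad P(\mathbf y,\mathbf x^i;\phi)\ge e^{c|U|/n-C}P(\mathbf y,\mathbf x;\phi).$$

*Proof.* Exchange the colors if necessary so that $k=n_1\le n/2$. Let $U\ge0$; the other case is the same with signs reversed. The degrees divided by $n$ are $p+\Delta\zeta_i+o(1)$. Let $p_+>p$ be the larger of the two limiting values.

Take for $I(\mathbf x)$ the vertices of color 0 in the corresponding block that satisfy $|(W\tilde{\mathbf x})_i|\le C\sqrt k$. There are at least $cn$ of them, because $|T|\le\varepsilon n$ and $\|W\tilde{\mathbf x}\|^2\le Cnk$. The first claim follows from $U(\mathbf x^i)=U+(B\mathbf 1)_i$. For the second we bound $h_i$ at $\mathbf w=\mathbf x$.

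For $k\ge1$ put $a=U/(kn)$, and define $E$ by

$$\theta\ge\frac k{2n},\qquad|\eta_{ll}-\hat\eta_{ll}|\le\frac C{n_l},\qquad n^{-3}\le\eta_{11}\le1-n^{-3},\qquad1\le\sqrt{kn}\,(\eta_{01}-\hat\eta_{01})\le2,$$

with $\hat\eta_{11}=0$ if $k=1$. The four Beta variables are independent, their densities are at most $n^2$, and $\eta_{01}$ is asymptotically normal. With Chebyshev's and Markov's inequalities this gives $\pi(E\mid\mathbf x)\ge c$.

First let $k>n^{1/4}$ and $a\le a_0$, a small constant. By (6) and (20),

$$|T|\le Ck(a+\sqrt{L/n}),\qquad|Q|\le Ck^2(a^2+\sqrt{L/k}).$$

On $E$, (7) then gives $|\gamma|\le C(a+\sqrt{L/k})$ and

$$\sum_{g,l}n_l(\eta_{gl}-\bar y)^2\le C(na^2+L),\qquad\sum_ln_l(\eta_{1l}-\eta_{0l})\ge na+\sqrt{n/k}-C.$$

Expansion of the logit shows that $n\alpha\ge c(na+\sqrt{n/k})-C(na^2+L)$. Since $|(B\tilde{\mathbf x})_i|\le C(|T|+\sqrt k)$, the last two terms of (8) are $O(na^2+L)$. Also $\operatorname{logit}\theta\ge-L$. For small $a_0$ we conclude that

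$$h_i\ge c(na+\sqrt{n/k})-C(na^2+L)\ge c'na-C'.$$

In the remaining cases $k/n$ is as small as we wish, because $a>a_0$ and (6) imply $k\le C\varepsilon n/a_0$. Vertex $i$ is adjacent to a fraction $f_i$ of color 0 that is close to $p_+$. Further, $\eta_{00}$ is close to $p$, $\eta_{01}$ is at most slightly above $p_+$, and

$$\eta_{01}-\eta_{00}\ge a+(kn)^{-1/2}-Ck/n\ge\tfrac12\{a+(kn)^{-1/2}\}.$$

The function $\ell(f_i,\cdot)$ is strictly concave with its maximum at $f_i$. Hence $\ell(f_i,\eta_{01})-\ell(f_i,\eta_{00})\ge c(\eta_{01}-\eta_{00})$, and the vertices of color 0 contribute at least $c(na+\sqrt{n/k})$ to $h_i$. Those of color 1 contribute at least $-Ck\log n$ if $k\le n^{1/4}$. Otherwise (20) keeps $\eta_{11}$ away from 0 and 1, and they contribute at least $-Ck$. In both cases $h_i\ge cna$, if $\varepsilon$ is small. Since $na\ge U/n$, this proves the claim for $k\ge1$.

For $k=0$ the same concavity argument applies, with $E$ defined by $\theta\ge1/n$, $|\eta_{00}-\bar y|\le C/n$, and $(p+p_+)/2\le\eta_{01}\le p_+$. ■

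For all other colorings not defining the true partition, let $I(\mathbf x)$ consist of the vertex in Lemma 1(b). Put

$$\tilde\pi(\mathbf x)=\pi(\mathbf x)\exp\{C_4\min(|U|/n,C_3)\}.$$

For suitable constants,

$$\tilde\pi(\mathbf x^i)\ge\frac{4n}{|I(\mathbf x)|}\,\tilde\pi(\mathbf x)\qquad(i\in I(\mathbf x)). \tag{21}$$

Indeed, choose $C_3$ so that Lemma 5 supplies this factor when $|U|/n\ge C_3-1$. Then choose $C_4$ so that the increase of $|U|$ supplies it otherwise. For the moves of Lemma 1(b), the gain is exponential in $n$.

Let $f$ be a function of the partition that vanishes at the true one. Average the inequality $f(\mathbf x)^2\le2\{f(\mathbf x)-f(\mathbf x^i)\}^2+2f(\mathbf x^i)^2$ over $I(\mathbf x)$, and sum with weights $\tilde\pi(\mathbf x)$. By (21), the last terms total at most $\frac12\sum\tilde\pi f^2$. Therefore

$$\operatorname{Var}_\pi f\le C\sum_{\mathbf x}\sum_{i\in I(\mathbf x)}\pi(\mathbf x)\{f(\mathbf x)-f(\mathbf x^i)\}^2\le C\sum_{i=1}^n\|f-\Pi_if\|^2.$$

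The second inequality holds because each of these moves has probability at least $c$, when $\phi$ is drawn from $\pi(\cdot\mid\mathbf x)$ and vertex $i$ is updated. All three expressions are unchanged by adding a constant to $f$.

The transition operator is $\mathsf P=\Pi_0\Pi_1\cdots\Pi_n$. Put $f_{n+1}=f$ and $f_j=\Pi_jf_{j+1}$. Since $f_i$ lies in the range of $\Pi_i$,

$$\|f-\Pi_if\|^2\le\|f-f_i\|^2\le n\sum_{j=0}^n\|f_{j+1}-f_j\|^2=n(\|f\|^2-\|\mathsf Pf\|^2).$$

Thus $\|\mathsf Pf\|^2\le(1-c/n^2)\|f\|^2$ for centered functions of the partition, a class that $\mathsf P$ preserves. By (4), $\pi(\mathbf x)\ge e^{-Cn^2}$. The bound $|\mathsf P^tf(\mathbf x)|\le\|\mathsf P^tf\|/\sqrt{\pi(\mathbf x)}$ completes the proof. ■

### Proof of Theorem 5.

We plant an unusual subgraph, show that it traps the sampler, and deduce that the original graph already contains a trap. The transfer follows Achlioptas and Coja-Oghlan (2008), with the concentration device of Frieze (1990). We condition on a typical $\mathbf z$, but the graph is random again.

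Put $V_{gh}=\eta^*_{gh}(1-\eta^*_{gh})$. The row means $\sum_h\theta^*_hV_{gh}$ equal $pq-\lambda^2\zeta^2$, with $\zeta$ evaluated in block $g$. Let $V$ be the smaller one, so that $\kappa=2V/(pq)>1$ by (3). If, say, $\theta^*_0\ge\theta^*_1$, then $V$ is the mean of row 1 and $\theta^*_1V_{01}\le V$. By lowering $V_{00}$ we thus obtain a symmetric matrix with $0\le\tilde V_{gh}\le V_{gh}$ and both row means equal to $V$.

We choose a small $\beta$ and then a much smaller $\varepsilon$; the constants $c,C$ depend on neither. Put

$$k=\lfloor\varepsilon n\rfloor,\qquad L=\log(n/k),\qquad b=-\operatorname{sign}(\lambda)\sqrt{2\kappa pqL/k}.$$

Identify a coloring with its set of vertices of color 1. Let $\mathcal S$ be the family of $k$-sets with $\lfloor\theta^*_1k\rfloor$ vertices in block 1. For a set $S$, let $P_S$ be the law of the graph after adding $b_{ij}=b\tilde V_{z_iz_j}/V$ to the edge probabilities within $S$. Let $\mathcal L_S$ be its density with respect to the true law $P$. For $i\in S\in\mathcal S$,

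$$\sum_{j\in S}b_{ij}=bk(1+o(1)),\qquad\sum_{j\in S}\frac{b_{ij}^2}{2V_{z_iz_j}}\le2L+o(1). \tag{22}$$

*Step 1: with probability tending to 1, $Z=|\mathcal S|^{-1}\sum_{S\in\mathcal S}\mathcal L_S\ge\exp(-CkL^{3/4})$.*

By (22), $E_S\log\mathcal L_I\le|I|L+o(n)$ for $I\subset S$. By Hoeffding's inequality, with $P_S$-probability tending to 1, all $2^k$ subsets satisfy $\log\mathcal L_I\le|I|L+Ck\sqrt L$.

Given the edges within $S$, the expectation of $\mathcal L_{S'}$ is $\mathcal L_{S\cap S'}$. The fraction of sets $S'\in\mathcal S$ containing $I$ is at most $e^{-|I|L+o(n)}$. Markov's inequality therefore gives $P_S(Z\le e^{Ck\sqrt L})\ge3/4$.

The average of the $P_S$ has density $Z$, so it gives probability at most $1/4$ to $\{Z<1/4\}$. It follows that $P(Z\ge1/4)\ge\frac12e^{-Ck\sqrt L}$. Now $\log Z$ is a convex function of the edge variables, with Lipschitz constant at most $Ck|b|\le C\sqrt{kL}$. Talagrand's inequality shows first that its median is at least $-CkL^{3/4}$, and then proves the claim.

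*Step 2: a planted set is surrounded by a barrier.*

Fix $S\in\mathcal S$. For a set $A$ put $r_1=|S\setminus A|$, $r_2=|A\setminus S|$, $t=\sum_{i\in A}\zeta_i$, and

$$f(A)=r_1+r_2+|b|t^2/L,\qquad\partial S=\{A:\beta k\le f(A)\le2\beta k\}.$$

We show that, with $P_S$-probability at least $1-e^{-c\beta^4kL}$,

$$\pi(\partial S)\le e^{-c\beta kL}\pi(S). \tag{23}$$

Let $\phi_0$ be given by $\theta=k/n$, $\eta_{11}=p+b$, and $\eta_{00}=\eta_{01}=p$. By Hoeffding's inequality, the following two statements hold with the required probability.

- For every $I\subset S$, the number of edges within $I$ deviates from its mean by at most $\beta^2|b|k^2$.
- For every $A\in\partial S$, each count $e_{gh}$ deviates from its mean by at most $C\beta\sqrt{n_{gh}kL}$.

For the first, there are only $2^k$ subsets. For the second, bound the count for $S$ and its difference from the count for $A$ separately. The difference involves at most $C\beta n_{gh}$ pairs, and $|\partial S|\le e^{3\beta kL}$.

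On $\partial S$ we have $t^2\le C\beta|b|k^2$. The mean of $e_{gh}$ is therefore within $C\beta|b|k^2\le C\beta\sqrt{n_{gh}kL}$ of the value prescribed by $\phi_0$. Also $|A|=k(1+O(\beta))$. Re-estimating the parameters thus gains little:

$$\sup_\phi P(\mathbf y,A;\phi)\le e^{C\beta^2kL}P(\mathbf y,A;\phi_0).$$

At $\phi_0$, each vertex of color 1 contributes $-L+O(1)$ to the log-likelihood. Each pair of such vertices contributes $\omega(y_{ij}-p)-D(p,p+b)$, where $\omega\sim b/(pq)$ and $D(p,p+b)\sim\kappa L/k$.

In passing from $S$ to $A$, the pair contributions change as follows, up to $O(\beta^2kL)$. The terms $\lambda\zeta_i\zeta_j$ in the means give $-|\lambda b|t^2/(2pq)$. Apart from these, the lost pairs give $-\kappa r_1L$, by (22) and the first statement above. The new pairs give $-\kappa r_2L+H(A)$, where $H(A)$ is $\omega$ times the sum of their centered edge variables. By (4),

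$$\frac{\pi(A)}{\pi(S)}\le Y(A)=\exp\{C\beta^2kL-(\kappa-1)r_1L-(\kappa+1)r_2L-c|b|t^2+H(A)\}.$$

The row means of $V_{gh}$ are at most $pq$, so $H(A)$ has variance at most $2\kappa r_2L+C\beta^2kL$. Its terms are independent and $O(b)$. For a fixed $s\in(1/\kappa,1)$, therefore,

$$E_Se^{sH(A)}\le\exp(s^2\kappa r_2L+C\beta^2kL).$$

There are at most $e^{r_2L+Ck}$ sets with given $r_1,r_2$. In $E_S\sum_{A\in\partial S}Y(A)^s$, the coefficient of $r_2L$ is thus

$$1-s(\kappa+1)+s^2\kappa=(1-s)(1-s\kappa)<0.$$

The coefficients of $r_1L$ and $|b|t^2$ are negative as well. Since $f\ge\beta k$ on $\partial S$, the expectation is at most $\exp(C\beta^2kL-c\beta kL)$. For small $\beta$, Markov's inequality and $(\sum Y)^s\le\sum Y^s$ give (23).

*Step 3: the original graph.*

Let $Z'$ be the part of $Z$ coming from sets that violate (23). By Step 2, $EZ'\le e^{-c\beta^4kL}$. If $\varepsilon$ is small enough, Step 1 shows that $Z'<Z$ with probability tending to 1. Then some $S\in\mathcal S$ satisfies (23).

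Start the sampler at this $S$. Its law is always at most $\pi/\pi(S)$, so after any given vertex update it lies in $\partial S$ with probability at most $e^{-c\beta kL}$. We have $f(S)=o(1)$, and while $f<\beta k$ one update changes $f$ by $o(n)$. The true partition therefore cannot be reached without a visit to $\partial S$. Since $\beta kL$ is of order $n$, a union bound over the updates proves the theorem. ■
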